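\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\numberwithin{equation}{section}
\newcommand{\T}{\mathrm T}
\newcommand{\R}{\mathbb R}
\newcommand{\J}{\mathcal J}
\newcommand{\Ex}{\mathbb E}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{\bf Sharp Perturbation Bounds and Their Complexity for
Multidimensional and Truncated Total Least Squares Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We derive first order perturbation bounds in the spectral norm for total
least squares (\textsc{Tls}) problems $AX\approx B$ with any number of
right-hand sides and any truncation level. They imply the bound of Xie, Wei
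and Xiang for one right-hand side without truncation, and can be smaller than
it by an arbitrarily large factor. On every generic problem, our bound in
terms of $\|[\delta A,\delta B]\|_2$ exceeds the worst first order error by a
factor of at most $\pi/2$, or $\pi/\sqrt2$ under truncation. It is computed by
semidefinite programming. We prove that no bound computable in polynomial
time achieves a factor below $\pi/2$, unless $\mathrm P=\mathrm{NP}$.
\end{abstract}

\section{Introduction}

For $A\in\R^{m\times n}$ and $B\in\R^{m\times d}$, the total least squares
(\textsc{Tls}) problem for $AX\approx B$ is \cite{GV,VV}
\begin{equation*}
\min\|[\widehat A-A,\ \widehat B-B]\|_F
\qquad\text{subject to}\qquad \widehat AX=\widehat B .
\end{equation*}
It is called multidimensional when $d>1$. Ill-posed problems are regularized
by truncation: $[A,B]$ is replaced by its best approximation of rank $k\le n$,
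and $X$ is the minimum norm solution of the resulting system. The choice $k=n$
gives the ordinary \textsc{Tls} solution. When $d=1$ we write $x,b$ for $X,B$.

The sensitivity of $X$ has mostly been studied in the Frobenius norm. For
$d=1$ and $k=n$, condition numbers were obtained by Zhou et al.\ \cite{ZLWQ},
Baboulin and Gratton \cite{BG}, and Jia and Li \cite{JL}. Gratton et al.\
\cite{GTT} and Meng et al.\ \cite{MDB} treated the truncated problem, and
Zheng et al.\ \cite{ZMW} and Liu et al.\ \cite{LJW} the multidimensional one.
In the spectral norm, M.~Wei \cite{Wei} and Fierro and Bunch \cite{FB} gave
bounds based on singular value gaps. For $d=1$ and $k=n$, Xie, Wei and Xiang
\cite[Theorem 3.1]{XWX} (see also \cite{XXW}) proved the following bound,
which we write in absolute form:
\begin{equation}\label{old}
\|\delta x\|\lesssim
\bigl(\|x\|\,\|H^{-1}A^\T\|+\|r\|\,\|H^{-1}\|\bigr)\|\delta A\|
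+\|H^{-1}A^\T\|\,\|\delta b\| .
\end{equation}
Here $r=b-Ax$, $H=A^\T A-\sigma_{n+1}^2I$, and $\sigma_{n+1}$ is the smallest
singular value of $[A,b]$. The bound \eqref{old} can overestimate the worst
error by an arbitrarily large factor, and converting a Frobenius condition
number into a spectral norm bound can lose a factor $\sqrt n$; see section 5.
For general $d$ we know of no earlier spectral norm bound that is within a
dimension-free factor of the worst error on every problem.

In this paper we give such a bound and determine how sharp an efficiently
computable bound can be.
\begin{itemize}
\item For all $k$ and $d$ we bound $\|\delta X\|$ both in terms of
$\|\delta A\|$ and $\|\delta B\|$, and in terms of $\|[\delta A,\delta B]\|$.
On every generic problem the second bound is sharp within $\pi/2$ if $k=n$,
and within $\pi/\sqrt2$ otherwise (Theorem \ref{main}).
\item Achieving any factor below $\pi/2$ is NP-hard (Theorem \ref{hard}).
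\item For $d=1$ and every $k$ we give a bound of the form \eqref{old} in which
the coefficient of $\|\delta b\|$ is the best possible and that of
$\|\delta A\|$ is within a factor $4.4$ of the best (Theorem \ref{single}).
For $k=n$ it implies \eqref{old} (Corollary \ref{cor}).
\item For unrestricted $d$, no polynomial time bound has both coefficients
sharp within a constant factor, unless the exponential time hypothesis fails
(Theorem \ref{hardB}).
\end{itemize}

Several of our tools are borrowed. Grcar \cite{Grcar} expressed spectral
condition numbers of least squares problems through nuclear norms. Our
semidefinite program is a weighted form of Haagerup's description of Schur
multiplier norms \cite[Chapter 8]{Paulsen}; see also \cite{Watrous}. The
Gaussian argument that produces $\pi/2$ comes from the little Grothendieck
inequality, and was used in optimization by Nesterov \cite{Nesterov} and in
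the matrix cube theorem of Ben-Tal and Nemirovski \cite{BN}. Our hardness
results are reductions from those of \cite{BRS} and \cite{Barak}.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for
the Frobenius norm, and $\|\cdot\|_*$ for the nuclear norm, which is dual to
$\|\cdot\|$ under $\langle P,Q\rangle=\tr(P^\T Q)$. The symbols $\circ$,
$\dagger$ and $\preceq$ denote the entrywise product, the Moore--Penrose
inverse and the semidefinite order. For a vector $a$ we put $D_a=\diag(a)$. A
density matrix is a positive semidefinite matrix of trace one. The sign
$\lesssim$ means $\le$ up to a term
$\mathcal O(\|[\delta A,\delta B]\|^2)$. Section 2 fixes the setting, and
section 3 contains the perturbation bounds. Section 4 gives a randomized
algorithm and the complexity results. Examples follow in section 5 and
conclusions in section 6.

\section{Preliminaries}

Let $C=[A,B]$, $1\le k\le n$ and $h=n+d-k$. Write $C^\T C=V\Sigma^2V^\T$ with
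$V$ orthogonal and $\Sigma=\diag(\sigma_1,\dots,\sigma_{n+d})$,
$\sigma_1\ge\dots\ge\sigma_{n+d}\ge0$. Put $U=CV\Sigma^\dagger$, so that
$C=U\Sigma V^\T$. The columns of $U$ that belong to nonzero singular values
are orthonormal, and the others vanish. We partition
\[
U=[U_1,U_2],\qquad \Sigma=\diag(\Sigma_1,\Sigma_2),\qquad
V=[V_1,V_2]=\begin{bmatrix}V_{11}&V_{12}\\V_{21}&V_{22}\end{bmatrix}
\]
after the first $k$ columns, with $V_{11}\in\R^{n\times k}$ and
$V_{22}\in\R^{d\times h}$. The order of the singular values inside $\Sigma_1$
and inside $\Sigma_2$ plays no role. We always assume the genericity condition
\begin{equation}\label{gen}
\sigma_k>\sigma_{k+1},\qquad \operatorname{rank}V_{22}=d .
\end{equation}
The solution is then $X=-V_{12}V_{22}^\dagger$ \cite{VV,Wei}. For $d=1$ and
$k=n$ we have $H=V_{11}(\Sigma_1^2-\sigma_{n+1}^2I)V_{11}^\T$. In that case
\eqref{gen} says that $H$ is positive definite, which is the hypothesis of
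\cite{XWX}.

By \eqref{gen}, the spectral projector $\Pi=V_2V_2^\T$ and the solution
$X=-\Pi_{12}\Pi_{22}^{-1}$ are locally analytic functions of $C$. A
perturbation $E=[\delta A,\delta B]$ therefore changes the solution by
$\delta X=\J(E)+\mathcal O(\|E\|^2)$, where $\J$ is linear. The smallest
possible coefficients in first order bounds are
\[
\kappa=\max_{\|E\|\le1}\|\J(E)\|,\qquad
\kappa_A=\max_{\|\delta A\|\le1}\|\J([\delta A,0])\|,\qquad
\kappa_B=\max_{\|\delta B\|\le1}\|\J([0,\delta B])\| .
\]

We need two facts about the nuclear norm. First,
\begin{equation}\label{split}
0\preceq P\preceq Y_1^\T Y_1+Y_2^\T Y_2\quad\Longrightarrow\quad
\|P^{1/2}W\|_*\le\|Y_1W\|_*+\|Y_2W\|_* .
\end{equation}
Indeed, the singular values of $P^{1/2}W$ are at most those of the matrix
obtained by stacking $Y_1W$ on $Y_2W$. Second, for $S,T\succeq0$,
\begin{equation}\label{nuc}
\|S^{1/2}KT^{1/2}\|_*=\inf\left\{\tfrac12\bigl(\tr SP+\tr TQ\bigr):
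\begin{bmatrix}P&K\\K^\T&Q\end{bmatrix}\succeq0\right\}.
\end{equation}
For $S=I$ and $T=I$ this is the usual semidefinite description of the nuclear
norm, and a congruence gives it for positive definite $S,T$. In general, apply
it to $S+\epsilon I$ and $T+\epsilon I$, let $\epsilon$ decrease to zero, and
interchange the two infima.

\section{Perturbation results}

We begin with the derivative. Kronecker product expressions for it appear in
\cite{GTT,ZMW}; we need a form with two orthogonal parts. Define
$K_1,K_2\in\R^{k\times h}$ and four further matrices by
\[
(K_1)_{ij}=\frac{\sigma_i}{\sigma_i^2-\sigma_{k+j}^2},\qquad
(K_2)_{ij}=\frac{\sigma_{k+j}}{\sigma_i^2-\sigma_{k+j}^2},
\]
\[
L=(V_{11}^\T)^\dagger,\qquad R=V_{22}^\dagger,\qquad
M=V_{21}^\T(V_{22}V_{22}^\T)^{-1},\qquad N=V_{12}(I-V_{22}^\dagger V_{22}).
\]
Note that $N=0$ when $k=n$.

\begin{lemma}\label{der}
Under \eqref{gen} we have $V_{11}^\T L=I$, $V_{11}^\T N=0$, $L^\T N=0$, and
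\begin{equation}\label{J}
\J(E)=LZR+NZ^\T M,\qquad
Z=Z(E)=K_1\circ(U_1^\T EV_2)+K_2\circ(V_1^\T E^\T U_2).
\end{equation}
Consequently,
\begin{equation}\label{pyth}
\max\{\|LZR\|^2,\|M^\T ZN^\T\|^2\}\le\|\J(E)\|^2
\le\|LZR\|^2+\|M^\T ZN^\T\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
The orthogonality of $V$ gives $V_{11}^\T V_{12}=-V_{21}^\T V_{22}$ and
$V_{12}V_{22}^\T=-V_{11}V_{21}^\T$. Hence $V_{11}^\T N=0$,
$V_{11}^\T X=V_{21}^\T$ and $X=V_{11}M$. The matrix
$[I,X]V_1=V_{11}+XV_{21}$ is thus a right inverse of $V_{11}^\T$ whose range
lies in that of $V_{11}$. So it equals $L$, and $L^\T N=0$. Also
$[I,X]V_2=N$.

Let a dot denote the derivative in the direction $E$. Since $\Pi^2=\Pi$, we
can write $\dot\Pi=-(V_1ZV_2^\T+V_2Z^\T V_1^\T)$ for some $Z$. Differentiating
$C^\T C\,\Pi=\Pi\,C^\T C$ gives
\[
\Sigma_1^2Z-Z\Sigma_2^2=V_1^\T(C^\T E+E^\T C)V_2
=\Sigma_1U_1^\T EV_2+V_1^\T E^\T U_2\Sigma_2 ,
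\]
which is the formula for $Z$. Differentiating $[I,X]\,\Pi\,[0,I_d]^\T=0$ gives
\[
\dot XV_{22}V_{22}^\T=LZV_{22}^\T+NZ^\T V_{21}^\T ,
\]
and \eqref{J} follows. Finally, \eqref{pyth} holds because $L^\T N=0$.
\end{proof}

Both parts of $\J(E)$ have, up to transposition, the form $FZG$. For a
positive semidefinite matrix $\Omega$ of order $n+d$, put
$\Omega_i=V_i^\T\Omega V_i$ and
\begin{equation}\label{sdp}
\gamma_\Omega(F,G)=\inf\ \tfrac12\Bigl(
\bigl\|F(P_1\circ I+P_2\circ\Omega_1)F^\T\bigr\|+
\bigl\|G^\T(Q_1\circ\Omega_2+Q_2\circ I)G\bigr\|\Bigr),
\end{equation}
where the infimum is over all symmetric $P_1,P_2,Q_1,Q_2$ with
\begin{equation}\label{feas}
\begin{bmatrix}P_i&K_i\\K_i^\T&Q_i\end{bmatrix}\succeq0,\qquad i=1,2 .
\end{equation}
This is a semidefinite program with blocks of order at most $n+d$.

\begin{lemma}\label{dual}
If $E^\T E\preceq\Omega$, then $\|FZ(E)G\|\le\gamma_\Omega(F,G)$. Moreover,
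\begin{equation}\label{max}
\gamma_\Omega(F,G)=\max_{\rho,\tau}\Bigl(
\bigl\|(S\circ I)^{1/2}K_1(T\circ\Omega_2)^{1/2}\bigr\|_*+
\bigl\|(S\circ\Omega_1)^{1/2}K_2(T\circ I)^{1/2}\bigr\|_*\Bigr),
\end{equation}
where $\rho,\tau$ range over density matrices, $S=F^\T\rho F$ and
$T=G\tau G^\T$.
\end{lemma}

\begin{proof}
Put $Y_1=U_1^\T EV_2$ and $Y_2=V_1^\T E^\T U_2$. Then
$Y_1^\T Y_1\preceq\Omega_2$ and $Y_2Y_2^\T\preceq\Omega_1$, that is,
\[
\begin{bmatrix}I&Y_1\\Y_1^\T&\Omega_2\end{bmatrix}\succeq0,\qquad
\begin{bmatrix}\Omega_1&Y_2\\Y_2^\T&I\end{bmatrix}\succeq0 .
\]
Multiply these entrywise by the two matrices in \eqref{feas} and add. The
Schur product theorem yields
\[
\begin{bmatrix}P_1\circ I+P_2\circ\Omega_1&Z\\
Z^\T&Q_1\circ\Omega_2+Q_2\circ I\end{bmatrix}\succeq0 .
\]
Evaluating this quadratic form at $(F^\T y,-Gz)$, for unit vectors $y$ and
$z$, proves the first assertion.

The norm of a positive semidefinite $W$ is the maximum of $\tr\rho W$ over
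density matrices. Hence the objective in \eqref{sdp} is the maximum over
$(\rho,\tau)$ of
\[
\tfrac12\bigl(\tr(S\circ I)P_1+\tr(T\circ\Omega_2)Q_1\bigr)+
\tfrac12\bigl(\tr(S\circ\Omega_1)P_2+\tr(T\circ I)Q_2\bigr).
\]
This function is bilinear, both feasible sets are convex, and the set of pairs
$(\rho,\tau)$ is compact. By Sion's minimax theorem we may take the infimum
first, and \eqref{nuc} then gives \eqref{max}.
\end{proof}

Let $\Gamma$, $\Gamma_A$ and $\Gamma_B$ be the values of
\[
\bigl(\gamma_\Omega(L,R)^2+\gamma_\Omega(M^\T,N^\T)^2\bigr)^{1/2}
\]
for $\Omega=I$, $\Omega=\diag(I_n,0)$ and $\Omega=\diag(0,I_d)$, respectively.
By \eqref{max}, the second term vanishes when $k=n$. We can now state the main
result.

\begin{theorem}\label{main}
Let $d\ge1$ and $1\le k\le n$, and assume \eqref{gen}. For sufficiently small
perturbations,
\begin{equation}\label{new}
\|\delta X\|\lesssim\Gamma_A\|\delta A\|+\Gamma_B\|\delta B\|,\qquad
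\|\delta X\|\lesssim\Gamma\,\|[\delta A,\delta B]\| .
\end{equation}
Furthermore,
\begin{equation}\label{sharp}
\kappa\le\Gamma\le\frac\pi2\,\kappa\quad\text{if }k=n,\qquad\qquad
\kappa\le\Gamma\le\frac\pi{\sqrt2}\,\kappa\quad\text{if }k<n .
\end{equation}
\end{theorem}

\begin{proof}
Lemma \ref{dual} and \eqref{pyth} give $\kappa\le\Gamma$,
$\kappa_A\le\Gamma_A$ and $\kappa_B\le\Gamma_B$, and \eqref{new} follows from
the linearity of $\J$. To prove \eqref{sharp} it suffices to show that
$\gamma_I(F,G)\le\frac\pi2\kappa$ when $(F,G)$ is $(L,R)$ or $(M^\T,N^\T)$.

For $l\in\R^k$ and $w\in\R^h$ put $W_i=D_lK_iD_w$. By \eqref{J},
\begin{equation}\label{grad}
l^\T Z(E)w=\langle\nabla(l,w),E\rangle,\qquad
\nabla(l,w)=U\begin{bmatrix}0&W_1\\W_2^\T&0\end{bmatrix}V^\T .
\end{equation}
A zero column of $U$ belongs to a zero singular value, and so it multiplies a
zero row of $W_2^\T$. Therefore
\begin{equation}\label{phi}
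\phi(l,w):=\max_{\|E\|\le1}l^\T Z(E)w=\|\nabla(l,w)\|_*
=\|D_lK_1D_w\|_*+\|D_lK_2D_w\|_* .
\end{equation}
Thus $\phi$ is convex in each argument and does not depend on the signs of the
entries of $l$ and $w$. By \eqref{pyth},
$\phi(F^\T y,Gz)\le\kappa\|y\|\|z\|$ for all $y$ and $z$.

Let $(\rho,\tau)$ attain the maximum in \eqref{max} for $\Omega=I$, and put
$s_i=S_{ii}^{1/2}$ and $t_j=T_{jj}^{1/2}$. Then $\gamma_I(F,G)=\phi(s,t)$. Let
$y\sim\mathcal N(0,\rho)$ and $z\sim\mathcal N(0,\tau)$ be independent.
Entrywise, $\Ex|F^\T y|=\sqrt{2/\pi}\,s$ and $\Ex|Gz|=\sqrt{2/\pi}\,t$.
Applying Jensen's inequality in each argument, we obtain
\begin{equation}\label{jensen}
\frac2\pi\,\gamma_I(F,G)\le\Ex\,\phi(F^\T y,Gz)
\le\kappa\,\Ex\|y\|\,\Ex\|z\|\le\kappa ,
\end{equation}
where the last step uses $\Ex\|y\|^2=\Ex\|z\|^2=1$.
\end{proof}

For one right-hand side, the two coefficients can be made sharp individually.
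Write $v=V_{21}^\T\in\R^k$, $u=V_{22}^\T\in\R^h$ and $\nu=\|u\|$, and define
\[
J_b=\frac1{\nu^2}\,[L,N]\begin{bmatrix}
\diag(K_1(u\circ u))&D_vK_2D_u\\ D_uK_1^\T D_v&\diag(K_2^\T(v\circ v))
\end{bmatrix}U^\T .
\]

\begin{theorem}\label{single}
Let $d=1$ and $1\le k\le n$, and assume \eqref{gen}. Then
\begin{equation}\label{new1}
\|\delta x\|\lesssim\Gamma_A\|\delta A\|+\|J_b\|\,\|\delta b\| ,
\end{equation}
where $\|J_b\|=\kappa_B$ and $\kappa_A\le\Gamma_A\le4.4\,\kappa_A$.
\end{theorem}

\begin{proof}
Here $\|v\|^2+\nu^2=1$, $R=u/\nu^2$ and $M=v/\nu^2$. For $E=[0,\delta b]$ and
$f_i=U_i^\T\delta b$ we have $Z=D_{f_1}K_1D_u+D_vK_2D_{f_2}$. Substitution in
\eqref{J} gives $\J(E)=J_b\,\delta b$. It remains to bound $\Gamma_A$ from
above.

Take $\Omega=\diag(I_n,0)$, so that $\Omega_1=V_{11}^\T V_{11}=I-vv^\T$ and
$\Omega_2=V_{12}^\T V_{12}=I-uu^\T$. In particular $\|V_{11}v\|=\nu\|v\|$. Put
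\[
\phi_1(l,w)=\|D_lK_1D_wV_{12}^\T\|_*,\qquad
\phi_2(l,w)=\|V_{11}D_lK_2D_w\|_* .
\]
By \eqref{grad}, the maximum of $l^\T Z([\delta A,0])w$ over
$\|\delta A\|\le1$ equals $\|U_1W_1V_{12}^\T+U_2W_2^\T V_{11}^\T\|_*$.
Multiplication by $U_1^\T$ or $U_2^\T$ shows that this is at least
$\phi_i(l,w)$ for $i=1,2$. Lemma \ref{der} gives
$(V_{11}l)^\T\J(E)=l^\T ZR$. For $w\perp u$ we have $V_{12}w=Nw$ and
$N^\T Nw=w$, so $(V_{12}w)^\T\J(E)=M^\T Zw$ and $\|V_{12}w\|=\|w\|$. Hence,
for $i=1,2$,
\begin{equation}\label{test}
\phi_i(l,R)\le\kappa_A\|V_{11}l\|\quad(l\in\R^k),\qquad
\phi_i(M,w)\le\kappa_A\|w\|\quad(w\perp u).
\end{equation}

\emph{The pair $(L,R)$.} At a maximizer of \eqref{max} we have $T=RR^\T$ and
$S=L^\T\rho L$. Since $L\Omega_1L^\T$ is an orthogonal projector,
$\tr S\Omega_1\le1$. Choose $s$ with $s_i^2=S_{ii}$ and $s_iv_i\ge0$. Then
$v^\T Sv\le(v^\T s)^2$, and so
\begin{equation}\label{s}
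\|V_{11}s\|^2=\tr S-(v^\T s)^2\le\tr S\Omega_1\le1 .
\end{equation}
The compression of $\Omega_1$ to any plane has determinant at least
$1-\|v\|^2=\nu^2$. Comparing Gram determinants, we get for all
$g,\xi\in\R^k$
\[
\nu^2\bigl(\|g\|^2\|\xi\|^2-(g^\T\xi)^2\bigr)
\le(g^\T\Omega_1g)(\xi^\T\Omega_1\xi).
\]
Summing over the terms of a decomposition $S=\sum\xi\xi^\T$ gives
$(\tr S)I-S\preceq\Omega_1/\nu^2$. Since $ss^\T\preceq(\tr S)I$, it follows
that
\[
S\circ\Omega_1=D_s\Omega_1D_s+D_v(ss^\T-S)D_v
\preceq D_s\Omega_1D_s+D_{v/\nu}\Omega_1D_{v/\nu}.
\]
Now \eqref{max}, \eqref{split}, \eqref{test} and \eqref{s} yield
\[
\gamma_\Omega(L,R)\le\phi_1(s,R)+\phi_2(s,R)+\phi_2(v/\nu,R)\le3\kappa_A .
\]

\emph{The pair $(M^\T,N^\T)$.} At a maximizer we have $S=MM^\T$ and
$T=N^\T\tau N$, so $\tr T\le1$ and $Tu=0$. Put $t_j=T_{jj}^{1/2}$. Since
$T\circ\Omega_2=D_t^2-D_uTD_u\preceq D_t^2$,
\[
\gamma_\Omega(M^\T,N^\T)\le\psi(t),\qquad\text{where}\quad
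\psi(w)=\|D_MK_1D_w\|_*+\phi_2(M,w).
\]
Let $w\perp u$. From $I=V_{12}^\T V_{12}+uu^\T$ and \eqref{split} we get
$\|D_MK_1D_w\|_*\le\phi_1(M,w)+\|D_MK_1D_wu\|$. Moreover,
$D_MK_1D_wu=(D_vK_1D_RV_{12}^\T)V_{12}w$, and the norm of this vector is at
most
\[
\phi_1(v,R)\|w\|\le\kappa_A\,\nu\|v\|\,\|w\|\le\tfrac12\kappa_A\|w\| .
\]
With \eqref{test} this shows $\psi(w)\le\frac52\kappa_A\|w\|$ for $w\perp u$.
The function $\psi$ is convex and independent of signs, and
$w\sim\mathcal N(0,T)$ is almost surely orthogonal to $u$. Thus
$\psi(t)\le\sqrt{\pi/2}\,\Ex\psi(w)\le\frac52\sqrt{\pi/2}\,\kappa_A$.

Altogether $\Gamma_A^2\le(9+25\pi/8)\kappa_A^2\le(4.4\,\kappa_A)^2$.
\end{proof}

The next corollary compares these bounds with those of \cite{XWX}.

\begin{corollary}\label{cor}
Let $d=1$ and $k=n$, and assume \eqref{gen}. Then $\Gamma=\kappa$, and
\[
\|J_b\|=\|H^{-1}A^\T\|,\qquad
\Gamma_A\le\|x\|\,\|H^{-1}A^\T U_1\|+\|r\|\,\|H^{-1}V_{11}V_{11}^\T\| .
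\]
In particular, \eqref{new1} implies \eqref{old}.
\end{corollary}

\begin{proof}
Now $u$ is a scalar and $N=0$. Take a maximizer of \eqref{max} for $\Omega=I$
and choose the signs of $s$ as in \eqref{s}. Then
$\Gamma=\phi(s,R)\le\kappa\|V_{11}s\|\le\kappa$.

Put $\sigma=\sigma_{n+1}$ and $\Delta=(\Sigma_1^2-\sigma^2I)^{-1}$. From
$H=V_{11}\Delta^{-1}V_{11}^\T$ we get $L\Delta=H^{-1}V_{11}$. Since
$V_{11}v=-V_{12}u$,
\[
J_b=L\Delta[\Sigma_1,\ \sigma v/u]U^\T
=H^{-1}[V_{11}\Sigma_1,\ -\sigma V_{12}]U^\T,
\qquad A^\T=[V_{11}\Sigma_1,\ \sigma V_{12}]U^\T .
\]
Hence $J_bJ_b^\T=H^{-1}A^\T AH^{-1}$, as was also found in \cite{XWX}.

Finally, $\|x\|=\|V_{12}\|/\nu$ and $\|r\|=\sigma/\nu$. For
$\Omega=\diag(I_n,0)$ the two terms in \eqref{max} are therefore
\[
\|x\|\bigl(\tr\rho L\Delta\Sigma_1^2\Delta L^\T\bigr)^{1/2}
\quad\text{and}\quad
\|r\|\bigl(\tr\rho L\Delta\Omega_1\Delta L^\T\bigr)^{1/2}.
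\]
They are at most $\|x\|\|L\Delta\Sigma_1\|=\|x\|\|H^{-1}A^\T U_1\|$ and
$\|r\|\|L\Delta V_{11}^\T\|=\|r\|\|H^{-1}V_{11}V_{11}^\T\|$, respectively.
The last assertion follows because $\|U_1\|=1$ and $\|V_{11}\|\le1$.
\end{proof}

\begin{remark}
Every feasible point of \eqref{feas} gives a valid bound, so \eqref{sdp} need
not be solved accurately. There is also a closed upper estimate. We have
$(K_1)_{ij}=\int_0^\infty e^{-\sigma_it}\cosh(\sigma_{k+j}t)\,dt$, and the
same formula with $\sinh$ gives $K_2$. The triangle inequality in \eqref{phi}
yields $\phi(l,w)\le\|l\|\|w\|/(\sigma_k-\sigma_{k+1})$. Since $L=[I,X]V_1$
and $V_2R=[-X^\T,I]^\T$, it follows for $k=n$ and every $d$ that
$\Gamma\le(1+\|X\|^2)/(\sigma_n-\sigma_{n+1})$.
\end{remark}

\begin{remark}
For $d=1$ the norm of $\delta x$ is Euclidean. The general algorithm of Naor,
Regev and Vidick \cite{NRV} then also estimates $\kappa$ and $\kappa_A$, with
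a constant smaller than $4.4$, by a semidefinite program whose order is
quadratic in the dimensions. That argument gives no dimension-free factor for
the spectral norm of $\delta X$ when $d$ is unrestricted.
\end{remark}

\section{A randomized algorithm and computational complexity}

\subsection{Randomized construction of a nearly worst perturbation}

The proof of Theorem \ref{main} also produces perturbations that nearly attain
the lower bound on $\kappa$.

\begin{algorithm}\
\begin{enumerate}
\item Among $(L,R)$ and $(M^\T,N^\T)$, choose the pair $(F,G)$ with the larger
value $\gamma=\gamma_I(F,G)$. Find a maximizer $(\rho,\tau)$ of \eqref{max}.
\item Draw $y\sim\mathcal N(0,\rho)$ and $z\sim\mathcal N(0,\tau)$
independently.
\item Compute a compact singular value decomposition
$\nabla(F^\T y,Gz)=\widetilde U\widetilde\Sigma\widetilde V^\T$, and return
$E=\widetilde U\widetilde V^\T$.
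\end{enumerate}
\end{algorithm}

The output satisfies $\|E\|\le1$ and $\|\J(E)\|\ge\phi/\chi$, where
$\phi=\phi(F^\T y,Gz)$ and $\chi=\|y\|\|z\|$. For $0<\epsilon<1$, let $p$ be
the probability that $\phi/\chi\ge(1-\epsilon)\frac2\pi\gamma$. We have
$\phi\le\gamma\chi$ and $\Ex\chi^2=1$. So \eqref{jensen} and the
Cauchy--Schwarz inequality give
$\frac2\pi\gamma\le(1-\epsilon)\frac2\pi\gamma+\gamma\sqrt p$, that is,
$p\ge(2\epsilon/\pi)^2$.

\subsection{The factor $\pi/2$ is optimal}

We regard the singular value decomposition as known. In the statements below,
the input is a generic problem together with rational factors $U,\Sigma,V$.
Supplying these factors only strengthens the hardness results. To approximate
a number $\mu$ within a factor $c$ means to compute a number in $[\mu,c\mu]$.

The objective in \eqref{max} is concave, being an infimum of linear functions,
and it can be evaluated to any number of digits in polynomial time. The
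ellipsoid method \cite{GLS} therefore approximates $\Gamma$ within
$1+\epsilon$ in polynomial time. By Theorem \ref{main}, for $k=n$ we can
approximate $\kappa$ within any factor larger than $\pi/2$. To show that this
is the limit, we first realize an arbitrary matrix as a multiple of $L$ and
$R$, up to a small error.

\begin{lemma}\label{real}
Given a rational $n\times n$ matrix $R_0$ and a rational $\zeta>0$, one can
find in polynomial time an integer $t\ge1$ and a rational orthogonal matrix
$V$ of order $2n$ such that, for $k=d=n$, the block $V_{22}$ is nonsingular,
$L=R$, and $\|R/t-R_0\|\le\zeta$.
\end{lemma}

\begin{proof}
One of the matrices $R_0+\frac{\zeta}{2j}I$, $1\le j\le n+1$, is nonsingular;
call it $R_1$. Take an integer $t\ge\|R_1^{-1}\|_F/\zeta$, put
$Y=(2tR_1)^{-\T}$, and let
\[
V=\begin{bmatrix}2Y&YY^\T-I\\I-Y^\T Y&2Y^\T\end{bmatrix}
\begin{bmatrix}I+Y^\T Y&0\\0&I+YY^\T\end{bmatrix}^{-1}.
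\]
Direct multiplication gives $V^\T V=I$ and
$V_{11}^{-\T}=V_{22}^{-1}=\frac12(Y^{-\T}+Y)=tR_1+\frac1{4t}R_1^{-\T}$.
\end{proof}

\begin{theorem}\label{hard}
For every constant $1\le c<\pi/2$, it is NP-hard to approximate $\kappa$
within the factor $c$, even when $k=d=n$.
\end{theorem}

\begin{proof}
For a rational $p\times p$ matrix with rows $a_i^\T$, not all zero, put
\[
\mu=\max_{\|y\|=1}\Bigl(\sum_i|a_i^\T y|\Bigr)^2 .
\]
Bri\"et, Regev and Saket \cite[Theorem 1.3]{BRS} proved that it is NP-hard to
approximate $\sqrt\mu$ within any constant factor below $\sqrt{\pi/2}$. We
reduce this problem to ours.

Let $q=p^2$, and index $\{1,\dots,q\}$ by the pairs $(i,j)$. Let
$F\in\R^{q\times q}$ have $a_i$ as its column $(i,j)$, and let
$G\in\R^{q\times q}$ have $a_j^\T$ as its row $(i,j)$, padded with zeros.
After scaling the input we may assume $\|F\|,\|G\|\le1$. We have
\begin{equation}\label{cube}
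\max_{\xi\in[-1,1]^q}\|FD_\xi G\|
=\max_{\|y\|=\|z\|=1}\sum_{i,j}|a_i^\T y|\,|a_j^\T z|=\mu .
\end{equation}

For a rational $0<\eta\le\frac12$, put $D=\diag(\eta,\eta^2,\dots,\eta^q)$ and
\[
\Sigma_1=\diag(I+D^2,\ 2I_q),\qquad
\Sigma_2=\diag(\tfrac12I_q,\ I-D^2),\qquad R_0=\diag(FD,\ DG).
\]
Apply Lemma \ref{real} with $n=2q$ and $\zeta=\eta^{2q+1}$, and let
$C=\Sigma V^\T$. This problem is generic, $U=I$, and $\J(E)=RZR$.

Let $\|E\|\le1$, $\widehat E=EV$ and
$\xi_i=\frac12(\widehat E_{i,3q+i}+\widehat E_{3q+i,i})$ for $i\le q$. As $E$
varies, $\xi$ ranges over exactly $[-1,1]^q$. Split $Z$ into four blocks of
order $q$, and let $Z'$ be the upper right block. By \eqref{J},
$|Z_{ij}|\le1/(\sigma_i-\sigma_{n+j})$. So the entries outside $Z'$ are at
most $2$ in modulus, and $\|Z\|\le q\eta^{-2q}$. For $i\ne j$,
\[
|(DZ'D)_{ij}|\le\frac{\eta^{i+j}}{\eta^{2i}+\eta^{2j}}\le\eta,
\]
while on the diagonal
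\[
(DZ'D)_{ii}=\tfrac14\bigl((1+\eta^{2i})\widehat E_{i,3q+i}
+(1-\eta^{2i})\widehat E_{3q+i,i}\bigr).
\]
Thus $\|DZ'D-\frac12D_\xi\|\le q\eta$. The upper right block of $R_0ZR_0$ is
$F(DZ'D)G$. Since $\|R_0\|\le\eta$, the other three blocks together contribute
at most $2\sqrt3\,q\eta^2\le\sqrt3\,q\eta$ in norm. Also
\[
\|t^{-2}RZR-R_0ZR_0\|\le\zeta(2\eta+\zeta)\|Z\|\le\tfrac98q\eta .
\]
Adding the three errors and multiplying by $2$, we obtain
\begin{equation}\label{limit}
\left\|\frac2{t^2}\J(E)-\begin{bmatrix}0&FD_\xi G\\0&0\end{bmatrix}\right\|
\le8q\eta .
\end{equation}
By \eqref{cube}, $|2\kappa/t^2-\mu|\le8q\eta$. Since
$\mu\ge\max_i\|a_i\|^2$, for any fixed $\epsilon>0$ an $\eta$ of polynomial
bit length makes this error at most $\epsilon\mu$. All the data then have
polynomial bit length. An approximation of $\kappa$ within $c$ gives one of
$\mu$ within $c(1+\epsilon)/(1-\epsilon)$, which is below $\pi/2$ for small
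$\epsilon$.
\end{proof}

\subsection{Separate coefficients for many right-hand sides}

The next result explains the restriction to $d=1$ in Theorem \ref{single}. Put
$\|W\|_{2\to4}=\max_{\|z\|=1}\|Wz\|_4$. Barak et al.\
\cite[Theorems 2.5 and 9.4]{Barak} proved that this norm cannot be
approximated within any constant factor in polynomial time, assuming the
exponential time hypothesis (that 3-SAT has no subexponential algorithm).

\begin{theorem}\label{hardB}
If $\kappa_B$ can be approximated within a constant factor in polynomial time
for all problems with $k=n$, then so can $\|\cdot\|_{2\to4}$, and the
exponential time hypothesis fails.
\end{theorem}

\begin{proof}
Let $W\ne0$ be a rational $p\times p$ matrix with rows $a_i^\T$.

\emph{Step 1.} We replace the $4$-norm by an average of maxima, using pairwise
independent scalings in the manner of \cite{AKO}. Take a prime
$\ell\in[2p,4p]$. For $c=(c_1,c_2)\in\mathbb Z_\ell^2$, let
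$j_{ci}\in\{1,\dots,\ell\}$ be congruent to $c_1i+c_2$. For uniformly random
$c$, the numbers $j_{c1},\dots,j_{cp}$ are uniform and pairwise independent.

Suppose $\|\xi\|_4=1$, and put $\Psi=\max_i\ell\xi_i^4/j_{ci}$. A union bound
gives $\Pr(\Psi\ge\lambda)\le1/\lambda$, so $\Ex\sqrt\Psi\le2$. The
probabilities of the events $j_{ci}\le\ell\xi_i^4$ have a sum
$\omega\in[\frac12,1]$. Bonferroni's inequality then gives
$\Ex\sqrt\Psi\ge\Pr(\Psi\ge1)\ge\omega-\omega^2/2\ge\frac38$.

Let $g_{ci}$ be $a_i/\ell$ multiplied by the least power of two that is at
least $(\ell/j_{ci})^{1/4}$. Applying the two estimates to $Wz/\|Wz\|_4$, we
find
\begin{equation}\label{mu}
\tfrac38\|W\|_{2\to4}^2\le\mu^2\le8\|W\|_{2\to4}^2,\qquad\text{where}\quad
\mu^2=\max_{\|z\|=1}\sum_c\max_i(g_{ci}^\T z)^2 .
\end{equation}

\emph{Step 2.} Number the pairs $(c,i)$ by $\alpha=1,\dots,q$, where
$q=p\ell^2$, and put $\Phi_\alpha=e_cg_{ci}^\T\in\R^{\ell^2\times p}$. For
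$Y\in\R^{q\times\ell^2}$, let $\mathcal T(Y)$ be the matrix with rows
$e_\alpha^\T Y\Phi_\alpha$. Then $y^\T\mathcal T(Y)z$ is the inner product of
$Y$ with $\sum_{c,i}y_{ci}(g_{ci}^\T z)e_{(c,i)}e_c^\T$, a matrix with
orthogonal columns. Hence
\[
\max_{\|Y\|\le1}\|\mathcal T(Y)\|
=\max_{\|y\|=\|z\|=1}\sum_c\Bigl(\sum_iy_{ci}^2(g_{ci}^\T z)^2\Bigr)^{1/2}
=\mu .
\]

\emph{Step 3.} We realize $\mathcal T$ by a \textsc{Tls} problem. Put
$\sigma_\alpha=q+\alpha$ and
$f_\alpha(\lambda)=\sigma_\alpha/(\sigma_\alpha^2-\lambda^2)$. The numbers
\[
f_\alpha(j)-f_\alpha(0)=\frac{j^2}{\sigma_\alpha(\sigma_\alpha^2-j^2)},
\qquad1\le\alpha,j\le q,
\]
form a diagonally scaled Cauchy matrix, which is nonsingular. We can thus
solve $\sum_j(f_\alpha(j)-f_\alpha(0))\Theta_j=\Phi_\alpha$ for rational
matrices $\Theta_1,\dots,\Theta_q$. Put $\Theta=[\Theta_1,\dots,\Theta_q]$,
$\Xi=[I_p,\dots,I_p]^\T\in\R^{qp\times p}$ and $d=\ell^2+qp+p$. For an integer
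$\theta\ge1$, define matrices of order $d$ by
\[
\Sigma_2=\diag(0_{\ell^2},I_p,2I_p,\dots,qI_p,0_p),\qquad
R_0=\begin{bmatrix}I&\theta\Theta&0\\0&I&-\theta\Xi\\0&0&I\end{bmatrix}^{-1}
=\begin{bmatrix}I&-\theta\Theta&-\theta^2\Theta\Xi\\0&I&\theta\Xi\\0&0&I
\end{bmatrix}.
\]
The $(1,3)$ block of $R_0^{-1}f_\alpha(\Sigma_2)R_0$ equals
$\theta^2\Phi_\alpha$, and the other blocks are $\mathcal O(\theta)$.

Let $V'$ be the orthogonal matrix given by Lemma \ref{real} for $R_0$ and
$\zeta$. For an integer $\beta>2q$, take
\[
k=n=q+d,\qquad V=\diag(I_q,V'),\qquad
\Sigma_1=\diag(\sigma_1,\dots,\sigma_q,\beta I_d),\qquad C=\Sigma V^\T .
\]
This problem is generic, $L=\diag(I_q,R)$, and the first $q$ columns of
$V_{21}$ vanish. By \eqref{J}, row $\alpha\le q$ of $\J([0,\delta B])$ is
\[
e_\alpha^\T\,\delta B\,R^{-1}f_\alpha(\Sigma_2)R ,
\]
an expression that is unchanged when $R$ is replaced by $R/t$. The last $d$
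rows have norm at most $d\|R\|^2\|\delta B\|/(\beta-q)$.

Let $\|\delta B\|\le1$, and let $Y$ be its leading $q\times\ell^2$ block. Then
$\theta^{-2}\J([0,\delta B])$ differs from $\mathcal T(Y)$, padded with zeros,
by three errors, of orders $1/\theta$, $\zeta$ and $1/\beta$. Choose $\theta$,
$\zeta$ and $\beta$ in this order. At each choice, the constant in the
corresponding error is bounded by a polynomial in the dimensions and the norms
of rational matrices already constructed and their inverses. Parameters of
polynomial bit length therefore make each error at most
$\frac16\max\|g_{ci}\|\le\mu/6$. Thus $|\kappa_B/\theta^2-\mu|\le\mu/2$, and
\eqref{mu} completes the proof.
\end{proof}

\section{Examples}

We compare the new bounds with earlier ones on two families that can be
analyzed exactly.

\medskip
\noindent{\bf Example I.} Let $n=d=k=1$, $A=[2c,-s]^\T$ and $b=[2s,c]^\T$,
where $c,s>0$ and $c^2+s^2=1$. The singular values of $[A,b]$ are $2$ and $1$,
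and $x=s/c$, $\|r\|=1/c$, $H=3c^2$. The best coefficient of $\|\delta A\|$,
ours, and that of \eqref{old} are
\[
\kappa_A=\frac{\sqrt{4s^2+c^2}}{3c^2},\qquad
\Gamma_A=\frac{2s+c}{3c^2},\qquad
\frac{1+s\sqrt{1+3c^2}}{3c^3}.
\]
As $c\to0$ we have $\Gamma_A/\kappa_A\to1$, whereas the coefficient in
\eqref{old} is too large by a factor asymptotic to $|x|$.

\medskip
\noindent{\bf Example II.} Let
$\kappa_F=\max_{\|E\|_F\le1}\|\J(E)\|_F$ be the Frobenius condition number,
and let $k=d=n=2q$. The estimate \eqref{limit} holds for all $F,G$ of norm at
most one. Take $F=q^{-1/2}e_1[1,\dots,1]$ and $G=F^\T$. The only nonzero entry
of $FD_\xi G$ is then the mean of $2q$ entries of $\widehat E$, all of which
can equal $1$ when $\|E\|=1$. Hence $\kappa/\kappa_F\to\sqrt n$ as
$\eta\to0$. On the other hand, for $C=\diag(I_n,0_n)$ the matrix $\J(E)$ is a
block of $E$, so $\kappa=\kappa_F=1$. A bound
$\|\delta X\|\lesssim c_n\kappa_F\|E\|$ that is valid for all problems of this
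size must therefore have $c_n\ge\sqrt n$, and it overestimates the error of
the second problem by that factor. The coefficient $\Gamma$ is within $\pi/2$
of $\kappa$ on both problems.

\section{Conclusion}

We have extended the perturbation bound of Xie, Wei and Xiang to all generic
multidimensional and truncated \textsc{Tls} problems, and sharpened it so that
the bound in terms of $\|[\delta A,\delta B]\|$ is within an absolute constant
of the worst error on each problem. Without truncation this constant is
$\pi/2$, and it is optimal among bounds computable in polynomial time unless
$\mathrm P=\mathrm{NP}$. Like \eqref{old}, our bounds are of first order. We
do not know whether the factor $\pi/\sqrt2$ for truncated problems can be
lowered to $\pi/2$, and we have not optimized the constant $4.4$.

{\small
\begin{thebibliography}{99}
\bibitem{AKO} A. Andoni, R. Krauthgamer and K. Onak, \emph{Streaming
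algorithms via precision sampling}, Proc. 52nd IEEE FOCS, 2011.
\bibitem{BG} M. Baboulin and S. Gratton, \emph{A contribution to the
conditioning of the total least-squares problem}, SIAM J. Matrix Anal. Appl.,
32 (2011), pp. 685--699.
\bibitem{Barak} B. Barak, F. Brand\~ao, A. Harrow, J. Kelner, D. Steurer and
Y. Zhou, \emph{Hypercontractivity, sum-of-squares proofs, and their
applications}, Proc. 44th ACM STOC, 2012; arXiv:1205.4484.
\bibitem{BN} A. Ben-Tal and A. Nemirovski, \emph{On tractable approximations
of uncertain linear matrix inequalities affected by interval uncertainty},
SIAM J. Optim., 12 (2002), pp. 811--833.
\bibitem{BRS} J. Bri\"et, O. Regev and R. Saket, \emph{Tight hardness of the
non-commutative Grothendieck problem}, Theory Comput., 13 (2017);
arXiv:1412.4413.
\bibitem{FB} R. D. Fierro and J. R. Bunch, \emph{Perturbation theory for
orthogonal projection methods with applications to least squares and total
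least squares}, Linear Algebra Appl., 234 (1996), pp. 71--96.
\bibitem{GV} G. H. Golub and C. F. Van Loan, \emph{An analysis of the total
least squares problem}, SIAM J. Numer. Anal., 17 (1980), pp. 883--893.
\bibitem{GTT} S. Gratton, D. Titley-Peloquin and J. Tshimanga Ilunga,
\emph{Sensitivity and conditioning of the truncated total least squares
solution}, SIAM J. Matrix Anal. Appl., 34 (2013), pp. 1257--1276.
\bibitem{Grcar} J. F. Grcar, \emph{Nuclear norms of rank 2 matrices for
spectral condition numbers of full rank linear least squares solutions},
arXiv:1003.2733.
\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz and A. Schrijver, \emph{Geometric
Algorithms and Combinatorial Optimization}, Springer, 1988.
\bibitem{JL} Z. Jia and B. Li, \emph{On the condition number of the total
least squares problem}, Numer. Math., 125 (2013), pp. 61--87.
\bibitem{LJW} Q. Liu, Z. Jia and Y. Wei, \emph{A contribution to condition
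numbers of the multidimensional total least squares problem with linear
equality constraint}, arXiv:2012.09534.
\bibitem{MDB} Q.-L. Meng, H.-A. Diao and Z.-J. Bai, \emph{Condition numbers
for the truncated total least squares problem and their estimations},
arXiv:2004.12082.
\bibitem{NRV} A. Naor, O. Regev and T. Vidick, \emph{Efficient rounding for
the noncommutative Grothendieck inequality}, Theory Comput., 10 (2014),
pp. 257--295.
\bibitem{Nesterov} Yu. Nesterov, \emph{Semidefinite relaxation and nonconvex
quadratic optimization}, Optim. Methods Softw., 9 (1998), pp. 141--160.
\bibitem{Paulsen} V. Paulsen, \emph{Completely Bounded Maps and Operator
Algebras}, Cambridge University Press, 2002.
\bibitem{VV} S. Van Huffel and J. Vandewalle, \emph{The Total Least Squares
Problem: Computational Aspects and Analysis}, SIAM, 1991.
\bibitem{Watrous} J. Watrous, \emph{Semidefinite programs for completely
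bounded norms}, Theory Comput., 5 (2009), pp. 217--238.
\bibitem{Wei} M. Wei, \emph{The analysis for the total least squares problem
with more than one solution}, SIAM J. Matrix Anal. Appl., 13 (1992),
pp. 746--763.
\bibitem{XWX} P. Xie, Y. Wei and H. Xiang, \emph{Perturbation analysis and
randomized algorithms for large-scale total least squares problems},
arXiv:1401.6832.
\bibitem{XXW} P. Xie, H. Xiang and Y. Wei, \emph{A contribution to
perturbation analysis for total least squares problems}, Numer. Algorithms,
75 (2017), pp. 381--395.
\bibitem{ZMW} B. Zheng, L. Meng and Y. Wei, \emph{Condition numbers of the
multidimensional total least squares problem}, SIAM J. Matrix Anal. Appl., 38
(2017), pp. 924--948.
\bibitem{ZLWQ} L. Zhou, L. Lin, Y. Wei and S. Qiao, \emph{Perturbation
analysis and condition numbers of scaled total least squares problems}, Numer.
Algorithms, 51 (2009), pp. 381--399.
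\end{thebibliography}
}
\end{document}
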